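\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{mathptmx}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Sq}{Sq}
\DeclareMathOperator{\St}{St}

\begin{document}

\title[A dimension barrier for sliced energy distances]{A dimension barrier for sliced energy distances and approximate Kolmogorov superpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonlinear Bernstein function turns a metric of negative type into a kernel whose energy distance separates probabilities. We study the $\ell_1$ metric when no such function is applied, that is, sums of one dimensional energy distances of continuous statistics $\varphi_1,\dots,\varphi_m$. On a cube of dimension $n\geq 2$ we prove that, if $m\leq 2n-1$, there are two different samples of size $4^{m-1}$ on which each $\varphi_i$ has the same empirical distribution. Hence the sums $\sum_i g_i\circ\varphi_i$ fail to approximate some monomial, even pointwise and with discontinuous $g_i$. So the number $2n+1$ of fixed inner functions in Kolmogorov's superposition theorem drops by at most one when representation is weakened to approximation. It also follows that, for odd $m\geq3$, the largest dimension of a topological cube of strong negative type in $\ell_1^m$ is exactly $(m-1)/2$. A version of the bound holds for vector valued statistics and for compact metric spaces, in terms of mod $2$ cohomological dimension. For $m=2n$ we show that the separating systems are nowhere dense, and we leave open whether any exists.
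\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A continuous conditionally negative definite kernel $\gamma$ on a compact metric space $X$ defines the energy distance
$$
D_\gamma(P,Q):=\sqrt{-\int_X\int_X\gamma(x,y)\,d[P-Q](x)\,d[P-Q](y)}
$$
between probabilities, \cite{SR}, \cite{Lyons}. The basic question is whether $D_\gamma$ is a metric. Suppose that $X$ is observed through continuous functions $\varphi_1,\dots,\varphi_m:X\to\R$, which we call slices. There are two natural kernels.
\begin{enumerate}
\item[$(I)$] The transformed sum $\psi\big(\sum_i|\varphi_i(x)-\varphi_i(y)|\big)$, where $\psi$ is a Bernstein function that is not affine. By a theorem of Guella \cite{Guella}, it gives a metric as soon as the slices separate points. On $[0,1]^n$, the $n$ coordinates are enough.
\item[$(II)$] The sum $\sum_i|\varphi_i(x)-\varphi_i(y)|$ itself, which is the case excluded from that theorem. Its energy distance can be computed by sorting. It is a metric exactly when a probability on $X$ is determined by the laws of the $m$ slices.
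\end{enumerate}
Sums over groups of coordinates appear in \cite{CZ}, and nonlinear slices in \cite{Kolouri}.

We ask how many slices $(II)$ requires on a space of dimension $n\geq2$. In geometric terms, we ask how large the dimension of a subset of $\ell_1^m$ of strong negative type can be. By duality, we ask how many fixed inner functions are needed for the superpositions
\begin{equation}\label{super}
g_1(\varphi_1(x))+\dots+g_m(\varphi_m(x)),\qquad g_i\in C(\R),
\end{equation}
to be dense in $C(X)$. This is the approximate form of the superposition problem that grew out of Hilbert's thirteenth problem. The following is known for $X=[0,1]^n$, $n\geq 2$.

$\bullet$ No finite number of linear slices is enough, \cite{Renyi}, \cite{Heppes}. The same holds for $C^1$ slices, by the work of Vitushkin and Henkin \cite{VH}.

$\bullet$ There are $2n+1$ continuous slices for which every continuous function is equal to a sum \eqref{super}. This is Kolmogorov's theorem \cite{K57}, extended to all compact metric spaces of dimension $n$ by Ostrand \cite{Ostrand}.

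$\bullet$ Such an exact representation is impossible with $2n$ slices. This was proved by Sternfeld \cite{Sternfeld}, after special cases on the square in \cite{Doss}, \cite{Bassalygo}; see also \cite{Levin}.

Sternfeld's theorem is the closest earlier result, but it does not answer the question. It produces measures whose images under the slices are small compared with their total variation, whereas we need a nonzero measure whose images vanish. An example in Section \ref{functions} shows that these are different properties. The only earlier bound that we know for density with arbitrary continuous slices is the elementary $m\geq n+1$, which holds because an open subset of $\R^n$ contains the vertices of a coordinate rectangle.

Our main result, Theorem \ref{main}, raises this bound to $m\geq 2n$. For any $m\leq 2n-1$ continuous slices on $[0,1]^n$, $n\geq2$, there are two different samples of size $4^{m-1}$ that no slice distinguishes. Together with Theorem \ref{generic}, this shows that the set of systems for which $(II)$ gives a metric on this cube is
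\begin{center}
empty if $m\leq 2n-1$,\quad nowhere dense if $m=2n$,\quad residual if $m\geq 2n+1$.
\end{center}
The last statement is classical. We do not decide whether the set is empty for $m=2n$. The geometric question has an exact answer for odd $m\geq3$, given in Corollary \ref{l1}.

The bound does not follow from the dimensions of the target spaces alone. Kolmogorov showed in \cite{K56} that $n+1$ slices give exact representation if they may take values in a one dimensional universal tree. Our proof uses the Euclidean target through a Borsuk--Ulam argument. We cancel the slices one at a time by doubling a family of signed configurations, as in the Cauchy--Schwarz proof of the box theorem of Erd\H{o}s \cite{Erdos}. The difficulty is that the two copies may share points, which then cancel as well. The main observation is that the shared points form a smaller family of the same kind, so the estimate being proved also controls this loss.

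Section \ref{definitions} fixes the notation and states the results that we quote. Section \ref{families} contains the dimension estimate for families of configurations. The main theorem and its consequences for energy distances are in Section \ref{inner}, and those for superpositions are in Section \ref{functions}. All proofs are collected in Section \ref{proofs}.

\section{Definitions}\label{definitions}

A compactum is a nonempty compact metrizable space. We write $\mathfrak{M}(X)$ for the finite real Borel measures on a compactum $X$, $\|\mu\|$ for the total variation, and $\varphi_*\mu$ for the image of $\mu$ under a map $\varphi$. For a continuous symmetric kernel $\gamma:X\times X\to\R$, put
$$
I(\mu,\nu)_\gamma:=-\int_X\int_X\gamma(x,y)\,d\mu(x)\,d\nu(y).
$$
The kernel is conditionally negative definite (CND) if $I(\mu,\mu)_\gamma\geq0$ whenever $\mu(X)=0$. A CND metric has strong negative type if this inequality is strict for all nonzero $\mu$ with $\mu(X)=0$. It has strict negative type if the inequality is strict for those of finite support. The space $\ell_1^m$ is $\R^m$ with the CND metric $\|x-y\|_1=\sum_i|x_i-y_i|$.

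By a Bernstein function we mean a continuous $\psi:[0,\infty)\to\R$ that is smooth on $(0,\infty)$ and has a completely monotone derivative. We use the following case of \cite[Theorem 4.1]{Guella}. For squared Euclidean distances it is due to Mattner \cite{Mattner}.

\begin{thm}\label{bernstein}
Let $\gamma\geq0$ be a continuous CND kernel on a compactum $X$ that vanishes exactly on the diagonal, and let $\psi$ be a Bernstein function that is not affine. Then $I(\mu,\mu)_{\psi\circ\gamma}>0$ for every nonzero $\mu\in\mathfrak{M}(X)$ with $\mu(X)=0$.
\end{thm}

From now on slices may be vector valued.

\begin{defn}
A system of slices on $X$ is a tuple $\Phi=(\varphi_1,\dots,\varphi_m)$ of continuous maps $\varphi_i:X\to\R^{k_i}$, $k_i\geq1$. A measure $\mu\in\mathfrak{M}(X)$ is null if $(\varphi_i)_*\mu=0$ for every $i$. The system is determining if the only null measure is zero. A switching measure of order $N$ is a nonzero null measure of the form
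$$
\sum_{j=1}^N\delta_{x_j}-\sum_{j=1}^N\delta_{y_j},
$$
where repetitions among the points are allowed.
\end{defn}

The name is borrowed from the switching components of discrete tomography. A null measure has total mass zero, and the same point may be added to both sums. Hence the switching measures of order $N$ are exactly the nonzero null measures with finite support, integer weights and $\|\mu\|\leq2N$.

Cohomology is \v{C}ech cohomology with coefficients in the field $\F_2$, and $H_c^*$ denotes compact supports. The mod $2$ cohomological dimension of a compactum $Z$ is
$$
\dim_2Z:=\sup\{d:\ H^d_c(U)\neq0\text{ for some open }U\subset Z\}.
$$
It agrees with the usual dimension on manifolds and polyhedra. We need three standard properties, see \cite[II.16 and IV.7]{Bredon}, \cite{Dranishnikov} and \cite[Theorem IV.3]{HW}.
\begin{enumerate}
\item[$(D1)$] $\dim_2$ is monotone on compact subsets and is at most the covering dimension. In particular, a compactum $Z\subset\R^k$ has $\dim_2Z\leq k$, and it has an interior point if equality holds.
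\item[$(D2)$] If a compactum is a countable union of compacta $Z_j$, then its dimension is $\sup_j\dim_2Z_j$.
\item[$(D3)$] If $f:Z\to Y$ is a continuous surjection of compacta, then
$$
\dim_2Z\leq\dim_2Y+\sup_{y\in Y}\dim_2f^{-1}(y).
$$
\end{enumerate}

We also need Steenrod's description of the equivariant cohomology of a square, \cite[Chapters VII and VIII]{SE}, \cite[Chapter 8]{Hausmann}. Let $Y$ be a pointed compactum, and let the group $G$ of order two act on $Y\wedge Y$ by exchanging the factors. The fixed set is the diagonal copy of $Y$. Write $\widetilde H_G^*$ for reduced Borel cohomology, which is a module over $H^*(BG)=\F_2[u]$, $\deg u=1$.
\begin{enumerate}
\item[$(S)$] The image of the restriction $\widetilde H_G^*(Y\wedge Y)\to\widetilde H_G^*(Y)=\widetilde H^*(Y)[u]$ is spanned over $\F_2[u]$ by the classes
$$
\St(\beta):=u^q\beta+u^{q-1}\Sq^1\beta+\dots+\Sq^q\beta,\qquad\beta\in\widetilde H^q(Y),\quad q\geq0.
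$$
\end{enumerate}
For a finite complex, $\widetilde H_G^*(Y\wedge Y)$ is spanned over $\F_2[u]$ by transfers, which restrict to zero, and by external squares, which restrict to $\St(\beta)$. The general case follows from the continuity of \v{C}ech cohomology: $Y$ is an inverse limit of pointed finite complexes, and in each degree $EG$ may be replaced by a sphere of large dimension.

\section{Coincidence sets and families of configurations}\label{families}

The first result says that the coincidence set of a continuous map into Euclidean space has at least the expected dimension. It is a statement of Bourgin--Yang type \cite{Yang}, and the cohomology class in its proof comes from the obstruction theory for embeddings \cite{Wu}. We include a proof because we know no reference for this form.

\begin{lem}\label{doubling}
Let $Z$ be a compactum with $d:=\dim_2Z<\infty$, and let $p:Z\to\R^s$ be continuous, $s\geq1$. Then
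$$
\dim_2\{(z,z')\in Z\times Z:\ p(z)=p(z')\}\geq2d-s.
$$
\end{lem}

We apply it to sets of configurations whose variation is seen only by the first $b$ slices.

\begin{defn}
Let $\Phi$ be a system of $m$ slices on $X$, and let $1\leq b\leq m$. A $b$-family with $N$ points is a compactum $Z\subset X^N$, together with signs $\varepsilon_1,\dots,\varepsilon_N\in\{-1,1\}$, such that
\begin{enumerate}
\item[$(i)$] the points $z_1,\dots,z_N$ are distinct for every $z\in Z$;
\item[$(ii)$] for each $i>b$, the image under $\varphi_i$ of $\mu_z:=\sum_{a=1}^N\varepsilon_a\delta_{z_a}$ does not depend on $z\in Z$.
\end{enumerate}
\end{defn}

For instance, $X$ itself is an $m$-family with one point. In the next estimate, every slice except the first contributes only half of its dimension.

\begin{thm}\label{estimate}
Let $\Phi$ be a system of $m$ slices on a compactum $X$, ordered so that $k_1=\max_ik_i$. Suppose that there is no switching measure of order $2^{m-1}$, and put
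$$
\lambda_b:=k_1+\tfrac12(k_2+\dots+k_b),\qquad1\leq b\leq m.
$$
Let $Z$ be a $b$-family with $N$ points, where $1\leq N\leq2^{m-b}$.
\begin{enumerate}
\item[$(i)$] We have $\dim_2Z\leq N\lambda_b$. In particular, $\dim_2X\leq\lambda_m$.
\item[$(ii)$] If $b\geq2$ and $\dim_2Z=N\lambda_b$, then there is a $(b-1)$-family with $2N$ points and dimension $2N\lambda_{b-1}$.
\item[$(iii)$] If $b=1$, the map $\pi(z):=(\varphi_1(z_1),\dots,\varphi_1(z_N))$ has finite fibres on $Z$.
\end{enumerate}
\end{thm}

\section{Inner products defined by finitely many slices}\label{inner}

Let $\Phi$ be a system of slices on a compactum $X$, and let $\psi_1,\dots,\psi_m$ be nonlinear Bernstein functions with $\psi_i(0)=0$. Using Euclidean norms, define the sliced kernel
\begin{equation}\label{sliced}
\gamma(x,y):=\sum_{i=1}^m\psi_i\big(\|\varphi_i(x)-\varphi_i(y)\|^2\big).
\end{equation}
The kernel in $(II)$ is the case $k_i=1$, $\psi_i(t)=\sqrt t$.

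\begin{lem}\label{equivalence}
The kernel \eqref{sliced} is CND. A measure $\mu$ with $\mu(X)=0$ satisfies $I(\mu,\mu)_\gamma=0$ if and only if it is null. Thus $I(\cdot,\cdot)_\gamma$ is an inner product on the measures of mass zero, or equivalently $D_\gamma$ is a metric, if and only if $\Phi$ is determining.
\end{lem}

We can now state the main result.

\begin{thm}\label{main}
Let $X$ be a compactum with $\dim_2X\geq n$, for example one that contains a topological $n$-cube. Let $\varphi_i:X\to\R^{k_i}$, $1\leq i\leq m$, be continuous maps with
$$
\max_ik_i<n\qquad\text{and}\qquad\max_ik_i+\sum_{i=1}^mk_i\leq2n.
$$
Then there is a switching measure of order $4^{m-1}$. In particular, this holds for any $m\leq2n-1$ real valued continuous slices when $n\geq2$.
\end{thm}

Under these hypotheses two different empirical probabilities have the same image under each slice. Therefore no discrepancy that depends only on these images can be a metric. This covers \eqref{sliced}, the maximum mean discrepancy of any kernel $\sum_iK_i(\varphi_i(x),\varphi_i(y))$, and Wasserstein distances sliced along $\Phi$. The condition $\max_ik_i<n$ cannot be dropped, because the identity of $[0,1]^n$ is a determining slice.

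For a typical real valued system the threshold is exactly $2n+1$, where $n$ is now the covering dimension. Part $(i)$ below is the Kolmogorov--Ostrand theorem, in the Baire category form that goes back to Hedberg \cite{Hedberg} and Kahane \cite{Kahane}. Part $(ii)$ uses averages along a lightning bolt, as in \cite{MO}.

\begin{thm}\label{generic}
Let $X$ be a compactum of covering dimension $n$, $1\leq n<\infty$. The set of determining systems of $m$ real valued slices is
\begin{enumerate}
\item[$(i)$] residual in $C(X,\R^m)$ if $m\geq2n+1$;
\item[$(ii)$] nowhere dense in $C(X,\R^m)$ if $m\leq2n$.
\end{enumerate}
\end{thm}

The two theorems determine the least number of slices up to one.

\begin{cor}\label{number}
Let $X$ be a compact manifold, possibly with boundary, or a compact polyhedron, of dimension $n\geq2$. Let $1\leq k<n$. The least size of a determining system of slices with values in $\R^k$ is
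$$
\Big\lceil\frac{2n+1}{k}\Big\rceil-1\qquad\text{or}\qquad\Big\lceil\frac{2n+1}{k}\Big\rceil.
$$
For real valued slices it is $2n$ or $2n+1$.
\end{cor}

Since $\R^n$ contains an $n$-cube and embeds in one, the same bounds hold for the number of continuous statistics whose laws determine every Borel probability on $\R^n$.

The vertices of a square show that $\ell_1^2$ does not have strict negative type, see \cite{Baxter}, \cite{Lyons}. A surface in $\ell_1^3$ need not contain a coordinate rectangle. The next result shows that it still fails to have strict negative type, however irregular it is.

\begin{cor}\label{l1}
Let $m\geq2$.
\begin{enumerate}
\item[$(i)$] A compactum $X\subset\ell_1^m$ of strict negative type satisfies $\dim_2X\leq m/2$.
\item[$(ii)$] If $m$ is odd, the largest value of $\dim_2X$ among compacta $X\subset\ell_1^m$ of strict negative type is $(m-1)/2$. It is attained by a topological cube of strong negative type.
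\item[$(iii)$] Let $X\subset\ell_1^m$ be a compactum with $\dim_2X>m/2$, and let $\psi$ be a Bernstein function with $\psi(0)=0$. The energy distance of $\psi(\|x-y\|_1)$ is a metric on the probabilities on $X$ if and only if $\psi$ is not linear.
\end{enumerate}
\end{cor}

Part $(iii)$ is a converse to Theorem \ref{bernstein} on these sets.

\section{Space of functions defined by finitely many slices}\label{functions}

For real valued slices on a compactum $X$, let $S(\Phi)\subset C(X)$ be the space of the sums \eqref{super}. Its annihilator is the space of null measures. By the Hahn--Banach theorem, $S(\Phi)$ is dense if and only if $\Phi$ is determining. The equality $S(\Phi)=C(X)$, studied in \cite{Sternfeld}, is equivalent to an estimate
\begin{equation}\label{uniform}
\|\mu\|\leq C\sum_{i=1}^m\|(\varphi_i)_*\mu\|,\qquad\mu\in\mathfrak{M}(X).
\end{equation}

A standard example separates the two properties. Let $X$ consist of the points $(t,t)$ and $(t,t/2)$, $0\leq t\leq1$, and take the coordinates as slices. Write a null measure as a pair $\alpha,\beta$ of measures in the parameter $t$, one for each segment, with $\beta(\{0\})=0$. Then $\alpha=-\beta$ and $\beta$ is invariant under $t\mapsto t/2$, so $\beta=0$. Thus $S(\Phi)$ is dense. On the other hand,
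$$
\sum_{j=0}^{L-1}\big(\delta_{(2^{-j},2^{-j})}-\delta_{(2^{-j},2^{-j-1})}\big)
$$
has norm $2L$, while its images have norms $0$ and $2$. So \eqref{uniform} fails.

A switching measure has finite support, so it annihilates a superposition whatever the regularity of the outer functions. This role of finite configurations is well known, see \cite{Ismailov}. Theorem \ref{main} shows that they are always present when $m\leq 2n-1$ and $n\geq2$.

\begin{thm}\label{kolmogorov}
Let $n\geq2$, $m\leq2n-1$ and $\varphi_1,\dots,\varphi_m\in C([0,1]^n)$. There are a monomial $f$ of degree at most $4^{m-1}$, a set $E\subset[0,1]^n$ with at most $2\cdot4^{m-1}$ points, and $c>0$, such that
$$
\max_{x\in E}\Big|f(x)-\sum_{i=1}^mg_i(\varphi_i(x))\Big|\geq c
$$
for all functions $g_1,\dots,g_m:\R\to\R$. Moreover, the closure of $S(\Phi)$ has infinite codimension in $C([0,1]^n)$.
\end{thm}

Here the inner functions are fixed first, and $f$, $E$ and $c$ depend on them. They are not required to be sums of functions of one variable.

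\section{Proofs}\label{proofs}

\subsection{\textbf{Section \ref{families}}}

\begin{proof}[\textbf{Proof of Lemma \ref{doubling}}]
Let $W$ be the coincidence set. It contains the diagonal, which settles the case $s\geq d$. Suppose that $s<d$.

Choose an open $U\subset Z$ and a nonzero $\alpha\in H_c^d(U)$. Let $Y$ be the one point compactification of $U$, pointed at infinity. Then $\widetilde H^*(Y)=H_c^*(U)$, and $Y\wedge Y$ is the one point compactification of $U\times U$. The group $G$ acts freely on the complement of the diagonal $\Delta$ in $U\times U$. Put $M:=(U\times U\setminus\Delta)/G$. The pair $(Y\wedge Y,Y)$ gives an exact sequence of $\F_2[u]$-modules
$$
\widetilde H_G^*(Y\wedge Y)\xrightarrow{\ \rho\ }\widetilde H^*(Y)[u]\xrightarrow{\ \partial\ }H_c^{*+1}(M).
$$
On the last term, $u$ acts as the first Stiefel--Whitney class of the double cover of $M$.

We claim that $u^{d-1}\alpha$ is not in the image of $\rho$. By $(S)$ and the additivity of the Steenrod squares, an element of the image of degree $2d-1$ has the form
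$$
\sum_{q=0}^{d-1}u^{2d-1-2q}\St(\beta_q),\qquad\beta_q\in\widetilde H^q(Y).
$$
If it is nonzero, take the least $q$ with $\beta_q\neq0$. Its component in $u^{2d-1-q}\widetilde H^q(Y)$ is then $u^{2d-1-q}\beta_q\neq0$. Since $q<d$, the class $u^{d-1}\alpha$ has no such component, and the claim follows. By exactness, $u^{d-1}\partial\alpha\neq0$. Therefore
$$
\xi:=u^{d-1-s}\partial\alpha\in H_c^{2d-s}(M)\qquad\text{satisfies}\qquad u^s\xi\neq0.
$$

Let $A$ be the closed subset of $M$ formed by the pairs with $p(z)=p(z')$. Over $M\setminus A$, the map
$$
(z,z')\mapsto\frac{p(z)-p(z')}{\|p(z)-p(z')\|}\in S^{s-1}
$$
is odd. Hence on $M\setminus A$ the class $u$ is pulled back from $\R P^{s-1}$, and $u^s=0$ there. If $\xi$ restricted to zero on $A$, it would be the extension by zero of a class $\eta\in H_c^{2d-s}(M\setminus A)$. Then $u^s\xi$ would be the extension of $u^s\eta=0$, which is false. So $H_c^{2d-s}(A)\neq0$.

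The space $A$ is an open subset of the compactum $W/G$, so $\dim_2(W/G)\geq2d-s$. Finally, $W/G$ is a countable union of compacta homeomorphic to subsets of $W$, namely the diagonal and the images of small compact neighbourhoods of points off the diagonal. By $(D1)$ and $(D2)$, $\dim_2W\geq2d-s$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{estimate}}]
There is no switching measure of order $1$, so $\Phi$ embeds $X$ in a Euclidean space. All the dimensions below are therefore finite.

Let $b=1$, and suppose that $\pi(z)=\pi(z')$. Then $\mu_z-\mu_{z'}$ is a null measure with integer weights and norm at most $2N\leq2^m$. By hypothesis it is zero, so $z'$ is a permutation of $z$. This proves $(iii)$. By $(D3)$ and $(D1)$,
$$
\dim_2Z\leq\dim_2\pi(Z)\leq Nk_1=N\lambda_1.
$$

For $b\geq2$ we use induction on $b$ and, for fixed $b$, induction on $N$. Since $k_1\geq k_b$, we have
\begin{equation}\label{weights}
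2\lambda_{b-1}=2\lambda_b-k_b,\qquad\lambda_b>k_b.
\end{equation}
Put $d:=\dim_2Z$. The coordinates of each element of $Z$ are distinct. So we can cover $Z$ by finitely many small compacta and use $(D2)$ to assume, without changing $d$, that
\begin{equation}\label{disjoint}
\text{the sets }\{z_a:\ z\in Z\},\ 1\leq a\leq N,\text{ are pairwise disjoint.}
\end{equation}
By Lemma \ref{doubling}, the set
$$
W:=\{(z,z')\in Z\times Z:\ \varphi_b(z_a)=\varphi_b(z_a')\text{ for }1\leq a\leq N\}
$$
has dimension at least $2d-Nk_b$. For $C\subset\{1,\dots,N\}$, let $W_C$ be the set of pairs in $W$ such that $z_a=z_a'$ exactly when $a\in C$. These sets cover $W$. Each is locally closed, and hence is a countable union of compact sets. By $(D2)$, there are a set $C$ and a compactum $K\subset W_C$ with
\begin{equation}\label{lower}
\dim_2K\geq2d-Nk_b.
\end{equation}
Let $c$ be the cardinality of $C$, and let $D$ be the complement of $C$.

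If $c=N$, then $K$ lies in the diagonal and $\dim_2K\leq d$. From \eqref{lower} and \eqref{weights} we get $d\leq Nk_b<N\lambda_b$. So $(i)$ holds, and the equality in $(ii)$ does not occur.

Suppose that $c<N$. Consider the map that forgets the shared points,
$$
q:K\to X^D\times X^D,\qquad q(z,z'):=\big((z_a)_{a\in D},(z_a')_{a\in D}\big).
$$

We first estimate its image. Give $z_a$ the sign $\varepsilon_a$ and $z_a'$ the sign $-\varepsilon_a$. The $2(N-c)$ points of $q(z,z')$ are distinct, by \eqref{disjoint} and the definition of $D$. Their signed measure is $\mu_z-\mu_{z'}$, because the shared points cancel. The image of this measure under $\varphi_i$ vanishes for $i>b$, since $Z$ is a $b$-family, and for $i=b$, by the definition of $W$. Thus $q(K)$ is a $(b-1)$-family with $2(N-c)\leq2^{m-b+1}$ points. By the induction on $b$,
\begin{equation}\label{image}
\dim_2q(K)\leq2(N-c)\lambda_{b-1}.
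\end{equation}

Next we estimate the fibres. If $c=0$, they are single points. If $c>0$, the coordinates $(z_a)_{a\in C}$ identify each nonempty fibre with a compactum in $X^C$. On a fibre the points $z_a$, $a\in D$, are fixed. Hence for $i>b$ the image under $\varphi_i$ of
$$
\sum_{a\in C}\varepsilon_a\delta_{z_a}=\mu_z-\sum_{a\in D}\varepsilon_a\delta_{z_a}
$$
is constant. So the fibre is a $b$-family with $c<N$ points. By the induction on $N$, its dimension is at most $c\lambda_b$.

Now $(D3)$, \eqref{lower} and \eqref{image} give
$$
2d-Nk_b\leq2(N-c)\lambda_{b-1}+c\lambda_b.
$$
By \eqref{weights}, this is the same as
$$
2d\leq2N\lambda_b-c(\lambda_b-k_b),
$$
and $(i)$ follows. If $d=N\lambda_b$, then $c=0$ and $q$ is injective. In this case \eqref{lower} and \eqref{image} show that $q(K)$ has dimension $2N\lambda_{b-1}$, which proves $(ii)$.
\end{proof}

\subsection{\textbf{Section \ref{inner}}}

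\begin{proof}[\textbf{Proof of Lemma \ref{equivalence}}]
Let $\mu(X)=0$ and $\mu_i:=(\varphi_i)_*\mu$. Then
$$
I(\mu,\mu)_\gamma=\sum_{i=1}^m\Big(-\int\int\psi_i(\|s-t\|^2)\,d\mu_i(s)\,d\mu_i(t)\Big).
$$
Apply Theorem \ref{bernstein} to the squared Euclidean distance on $\varphi_i(X)$. It shows that the $i$-th term is positive unless $\mu_i=0$. The last assertion follows because null measures have mass zero, and every measure of mass zero is a multiple of a difference of two probabilities.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Order the slices so that $k_1=\max_ik_i$, and suppose that there is no switching measure of order $4^{m-1}$. Then there is none of order $2^{m-1}$, and Theorem \ref{estimate} gives
$$
n\leq\dim_2X\leq\lambda_m\leq n.
$$
So $\dim_2X=\lambda_m=n$. Since $k_1<n$, we have $m\geq2$. We show in four steps that this equality is impossible.

\emph{Step 1. We may assume that every compact subset of $X$ with nonempty interior has dimension $n$.} Let $O$ be the union of the interiors of the compact sets of dimension less than $n$. Countably many of these compact sets cover $O$, so $X':=X\setminus O$ is nonempty by $(D2)$. Suppose that a compactum $K\subset X'$ with $\dim_2K<n$ is a neighbourhood in $X'$ of a point $x$. Choose a compact neighbourhood $B$ of $x$ in $X$ with $B\subset K\cup O$. By $(D2)$, $\dim_2B<n$, so $x\in O$, which is false. Thus $X'$ has the required property, and we replace $X$ by $X'$.

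\emph{Step 2. Inside some ball, the first image can be changed without changing the others.} Start from the $m$-family $X$ and apply Theorem \ref{estimate}$(ii)$ $m-1$ times. We obtain a $1$-family $Z$ with $N=2^{m-1}$ points and dimension $Nk_1$. By Theorem \ref{estimate}$(iii)$ and $(D3)$, the set $\pi(Z)\subset(\R^{k_1})^N$ has dimension $Nk_1$. By $(D1)$ it has an interior point. Hence there are a closed ball $T\subset\R^{k_1}$ of positive radius and points $t_2,\dots,t_N\in\R^{k_1}$ such that
$$
Z_t:=\{z\in Z:\ \pi(z)=(t,t_2,\dots,t_N)\}
$$
is finite and nonempty for every $t\in T$. Let $E_t\subset X$ be the finite set of all coordinates of elements of $Z_t$.

For $t,t'\in T$, choose $z\in Z_t$ and $z'\in Z_{t'}$, and put $\alpha_{t,t'}:=\varepsilon_1(\mu_z-\mu_{z'})$. This measure has integer weights, is supported in $E_t\cup E_{t'}$, and satisfies
\begin{equation}\label{absorb}
\|\alpha_{t,t'}\|\leq2^m,\qquad(\varphi_1)_*\alpha_{t,t'}=\delta_t-\delta_{t'},\qquad(\varphi_i)_*\alpha_{t,t'}=0\quad(i\geq2).
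\end{equation}

\emph{Step 3. There is a compactum $V\subset X$ of dimension $n$ such that $\varphi_1(V)\subset T$ and $E_t\cap V=\emptyset$ for all $t\in\varphi_1(V)$.} Let $T_0$ be the closed ball with the same centre as $T$ and half its radius. Every point of $T$ is a value of $\varphi_1$, so $\varphi_1^{-1}(T_0)$ has nonempty interior. By Step 1 its dimension is $n>k_1$. By $(D3)$, there is $t_0\in T_0$ for which $\varphi_1^{-1}(t_0)$ has positive dimension, and so is infinite. Choose $x_0\in\varphi_1^{-1}(t_0)\setminus E_{t_0}$.

The set $\Sigma:=\{(t,x):t\in T,\ x\in E_t\}$ is compact. Indeed, it is the union of the images of the compactum $\bigcup_{t\in T}Z_t$ under the $N$ maps $z\mapsto(\varphi_1(z_1),z_a)$. It does not contain $(t_0,x_0)$, and $t_0$ is interior to $T$. Hence a small compact neighbourhood $V$ of $x_0$ satisfies $\varphi_1(V)\subset T$ and $(\varphi_1(V)\times V)\cap\Sigma=\emptyset$. By Step 1, $\dim_2V=n$.

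\emph{Step 4. Construction of the switching measure.} The slices $\varphi_2,\dots,\varphi_m$ satisfy
$$
\frac12\Big(\max_{i\geq2}k_i+\sum_{i=2}^mk_i\Big)<\lambda_m=\dim_2V.
$$
Apply Theorem \ref{estimate}$(i)$ to these $m-1$ slices on $V$, with the largest one first. It follows that they have a switching measure
$$
\nu=\sum_{j=1}^L(\delta_{x_j}-\delta_{y_j}),\qquad L=2^{m-2},\qquad x_j,y_j\in V.
$$
Define
$$
\mu:=\nu-\sum_{j=1}^L\alpha_{\varphi_1(x_j),\varphi_1(y_j)}.
$$
By \eqref{absorb}, $\mu$ is null for the whole system $\Phi$. By Step 3, its restriction to $V$ is $\nu\neq0$. It has finite support and integer weights, and
$$
\|\mu\|\leq2L+2^mL=2^{m-1}+4^{m-1}\leq2\cdot4^{m-1}.
$$
So $\mu$ is a switching measure of order $4^{m-1}$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{generic}}]
Adding slices to a determining system keeps it determining. So it is enough to treat $m=2n+1$ in $(i)$ and $m=2n$ in $(ii)$. In this proof Euclidean spaces carry the maximum norm.

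$(i)$ We recall the classical argument. Fix $\theta\in(2n/m,1)$. For $f$ in the unit ball of $C(X)$, let $\mathcal U_f$ be the open set of systems for which
$$
\Big\|f-\sum_{i=1}^mg_i\circ\varphi_i\Big\|_\infty<\theta\qquad\text{for some }g_1,\dots,g_m\in C(\R).
$$
We show that $\mathcal U_f$ is dense. By Ostrand's covering theorem \cite{Ostrand}, for every $r>0$ there are $m$ finite collections, each of pairwise disjoint nonempty closed sets of diameter at most $r$, such that every point of $X$ is covered by all but at most $n$ of the collections.

Given a system, take $r$ small. By Tietze's theorem, a small perturbation makes $\varphi_i$ constant on each member $A$ of the $i$-th collection, with different values on different members. Pick $x_A\in A$, and choose $g_i\in C(\R)$ with $|g_i|\leq1/m$ and $g_i\circ\varphi_i=f(x_A)/m$ on $A$. Let $\omega$ be the modulus of continuity of $f$. Then $|f(x)/m-g_i(\varphi_i(x))|$ is at most $\omega(r)/m$ if the $i$-th collection covers $x$, and at most $2/m$ otherwise. The total error is at most $\omega(r)+2n/m$, which is less than $\theta$ for small $r$.

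Intersect the sets $\mathcal U_f$ over a countable dense subset of the unit ball. For a system in this residual set, every null measure satisfies $\|\mu\|\leq\theta\|\mu\|$, and so is zero.

$(ii)$ Fix $\Phi:X\to\R^n\times\R^n$ and $r>0$. Consider the points of $X$ all of whose compact neighbourhoods have covering dimension $n$. By the countable sum theorem \cite[Theorem III.2]{HW}, they form a nonempty set, and this set has no isolated points because $n\geq1$. Hence there are disjoint compacta $K_1,K_2\subset X$ of covering dimension $n$ on whose union $\Phi$ is within $r$ of a constant $(v,v')$.

A compactum of covering dimension $n$ has a continuous map into $\R^n$ with a stable value, that is, a value taken by all uniformly close continuous maps, \cite[Theorem VI.2]{HW}. After translating and rescaling we obtain $h_j:K_j\to\R^n$ with $\|h_j\|_\infty\leq r$, and $\tau>0$, such that every continuous map within $2\tau$ of $h_j$ has a zero. By Tietze's theorem there is a system $\Phi_0$ within $2r$ of $\Phi$ with
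$$
\Phi_0=(v+h_1,v')\ \text{ on }K_1,\qquad\Phi_0=(v,v'+h_2)\ \text{ on }K_2.
$$

Let $(p,q):X\to\R^n\times\R^n$ be any system within $\tau$ of $\Phi_0$. The closed ball of radius $\tau$ about $v$ contains $p(K_2)$ and is contained in $p(K_1)$. In the same way, $q(K_1)\subset q(K_2)$. So we can choose successively $x_j\in K_1$ and $y_j\in K_2$ with
$$
q(y_j)=q(x_j),\qquad p(x_{j+1})=p(y_j),\qquad j\geq1.
$$
Along a common subsequence, the averages $L^{-1}\sum_{j\leq L}\delta_{x_j}$ and $L^{-1}\sum_{j\leq L}\delta_{y_j}$ converge weakly to probabilities $P$ on $K_1$ and $Q$ on $K_2$. Then $P\neq Q$, while $p_*P=p_*Q$ and $q_*P=q_*Q$. Thus no system within $\tau$ of $\Phi_0$ is determining.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{number}}]
By Theorem \ref{main}, a determining system of size $m$ satisfies $(m+1)k\geq2n+1$. Conversely, if $mk\geq2n+1$, Theorem \ref{generic}$(i)$ gives a determining system of $mk$ real valued slices. Grouping them into $m$ maps with values in $\R^k$ gives a determining system.
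\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{l1}}]
If $n:=\dim_2X>m/2$, then $n\geq2$ and $m\leq2n-1$. By Theorem \ref{main}, the coordinate functions have a switching measure on $X$. By Lemma \ref{equivalence}, its energy for the $\ell_1$ metric is zero. This proves $(i)$. Together with Theorem \ref{bernstein}, it also proves $(iii)$.

If $m=2n+1$, Theorem \ref{generic}$(i)$ gives a determining system $\Phi:[0,1]^n\to\R^m$. It is injective, so its image is a topological $n$-cube on which the coordinate functions are determining. By Lemma \ref{equivalence}, this cube has strong negative type. With $(i)$, this proves $(ii)$.
\end{proof}

\subsection{\textbf{Section \ref{functions}}}

\begin{proof}[\textbf{Proof of Theorem \ref{kolmogorov}}]
Put $N=4^{m-1}$. By Theorem \ref{main}, there is a switching measure $\mu=\sum_{j=1}^N(\delta_{x_j}-\delta_{y_j})$. Let $E$ be the set of the points $x_j$ and $y_j$, and choose a linear functional $l$ on $\R^n$ that is injective on $E$. The multisets $\{l(x_j)\}$ and $\{l(y_j)\}$ are different. By Newton's identities, $\int l^r\,d\mu\neq0$ for some $1\leq r\leq N$. Hence $\int f\,d\mu\neq0$ for some monomial $f$ of degree $r$. For arbitrary functions $g_i$ we have $\int g_i\circ\varphi_i\,d\mu=0$, so
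$$
0<\Big|\int f\,d\mu\Big|\leq2N\max_{x\in E}\Big|f(x)-\sum_{i=1}^mg_i(\varphi_i(x))\Big|.
$$

Finally, apply Theorem \ref{main} on infinitely many pairwise disjoint subcubes. This gives infinitely many linearly independent measures that annihilate $S(\Phi)$.
\end{proof}

\end{document}
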